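\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Refreshed Random Features for Online Multi-kernel Learning:\\
Optimal Regret under Unknown Dynamics at Square-root Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multi-kernel learners commonly draw random features for each of $P$ kernels once, and keep them for all $T$ slots. We show that every such scheme needs on the order of $PT$ features to attain $\sqrt T$ regret with probability $1/2$, even for the square loss. We then develop a scheme (termed ReRaker) that keeps redrawing its features. For smooth losses and any data sequence fixed in advance, it attains $\tO(\sqrt T)$ regret with high probability, using $\tO(P+\sqrt T)$ feature evaluations and amortized operations per slot. This number of features is optimal up to logarithms, which answers a question of Shen, Chen and Giannakis. The same algorithm tracks functions that change in every slot according to an unknown linear system. For a system of order $r$ with accumulated disturbance $V$, it attains the minimax dynamic regret $\tO(\sqrt{rT(1+V)})$ at a per-slot cost of $\tO(P+\sqrt{rT})$. No eigenvalue decay, stability margin, or frequency separation is assumed.
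\end{abstract}

\noindent\textbf{Keywords:} Online learning, multi-kernel learning, random features, dynamic regret, linear dynamical systems, lower bounds.

\section{Introduction}

Many learning tasks call for predicting a label $y_t$ from an input $\bx_t$ while the data are still arriving. Kernel methods offer a rich class of predictors for this purpose, but they face three obstacles. Their cost per slot grows with time, a suitable kernel is rarely known, and the best predictor may keep changing.

\citet{shen} addressed all three with random features (RFs). Their Raker algorithm runs one RF learner for each of $P$ kernels and combines the results, while AdaRaker combines copies of Raker on dyadic intervals to follow slowly varying targets. Two issues remain.

The first is \emph{cost}. The $\sqrt T$ regret guarantee of Raker needs at least $T$ features per kernel, so the learner evaluates at least $PT$ features per slot. This is no cheaper than exact kernel evaluation. In batch regression with a known kernel, $\sqrt B$ features match the accuracy of $B$ samples up to logarithms \citep{rudi}. \citet[Section 5.2]{shen} asked what the corresponding number is online.

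The second is \emph{dynamics}. Guarantees based on slow variation say nothing about a function that oscillates, even if it does so by a simple law. A search over candidate laws would multiply the cost once more.

This paper shows that one algorithm resolves both issues. The approximation requires about $\sqrt T$ features, the unknown kernel adds $P$ to this number, and the search over all linear laws takes polylogarithmic time per feature.

\subsection{Related works}

The relevant literature falls into three groups.

\medskip\noindent\textbf{Scalable online kernel learning.}
RFs were introduced by \citet{rahimi} and analyzed online by \citet{lu}. \citet{dai} draw new features in every slot, but retain all of them. The closest result is that of \citet{rg}, who obtain $\cO(\sqrt T\ln T)$ square-loss regret \emph{in expectation}, with $\sqrt T$ features per kernel and $\cO(PT)$ operations per slot. Theorem~\ref{thm:frozen} shows that such a guarantee cannot hold with high probability for features drawn once. Methods based on Nystr\"om or Taylor approximation are efficient when the effective dimension is small \citep{calandriello,jezequel,lib}. Others reduce the factor $P$ by consulting few kernels per slot, at the price of larger regret \citep{ghari,lia}.

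\medskip\noindent\textbf{Learning in dynamic environments.}
For benchmarks of path length $V$, the optimal regret is $\sqrt{T(1+V)}$ \citep{ader}. Path-length bounds for kernel regression appear in \citep{rokhlin,rk}. \citet{hall} compete with benchmarks that follow a dynamical model. They treat a general parametric family by a cover, whose size is exponential in the number of parameters. \citet{sparse} compete with benchmarks that are sparse in a given temporal dictionary. They run one learner per element, hence $T$ learners for the Fourier dictionary. \citet{jacobsen} use a given temporal kernel. In statistics, signals obeying an unknown recurrence are denoised in batch by means of reproducing filters \citep{jn,ostrovskii}. The filter in our Lemma~\ref{lem:dyn}, and its use on intervals that shrink toward the boundary, are taken from \citep{ostrovskii}.

\medskip\noindent\textbf{Tools.}
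Our prediction rule is an instance of defensive forecasting \citep{vovk}. It uses product weights \citep{prod}, dyadic intervals \citep{daniely}, and the gradient correction of \citet{cutkosky}. Kernel weights are doubled upon violations as in \citep{clarkson}, and shared as in \citep{herbster}. The analysis uses double sampling \citep{vc} with the perceptron cover of \citet{zhang}.

\subsection{Our contributions}

\textbf{c1)} We develop \textbf{ReRaker}, which \textbf{re}freshes its \textbf{ra}ndom features and learns from which \textbf{ker}nels to draw them. With $\tO(D)$ features per slot in total, its regret for smooth losses is $\tO(\sqrt{T(1+P/D)}+T/D)$ with high probability. To our knowledge, this guarantee is new even for one kernel.

\textbf{c2)} We show that ReRaker attains the minimax dynamic regret under unknown linear dynamics of order $r$, at a per-slot cost of $\tO(P+\sqrt{rT})$. This rests on a deterministic procedure that controls all temporal frequencies of a feature in polylogarithmic amortized time.

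\textbf{c3)} We prove lower bounds that match c1) for every $P$, $D$ and $T$, up to logarithms. Optimal regret thus takes $\tilde\Theta(P+\sqrt T)$ features if they may be redrawn, and $\tilde\Omega(PT)$ if they may not.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:static} presents ReRaker and its static regret, and Section~\ref{sec:dyn} treats unknown dynamics. Lower bounds are in Section~\ref{sec:low}, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
The letter $c$ denotes a positive absolute constant that may change between lines, and $\ii:=\sqrt{-1}$. For a sequence $\bg$ and an interval $I$ of slots, $\|\bg\|_I^2:=\sum_{t\in I}g_t^2$. Hilbert spaces are complexified when Fourier sums are taken. A tilde hides powers of the logarithm $\Lambda$ defined in \eqref{eq:par}.

\section{Preliminaries and Problem Statement}\label{sec:pre}

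The dictionary consists of kernels
\begin{equation}\label{eq:kernel}
\kappa_p(\bx,\bx')=\E_{v\sim\pi_p}\big[z_v(\bx)z_v(\bx')\big],\qquad |z_v(\bx)|\le1,\qquad p=1,\dots,P,
\end{equation}
where each $\pi_p$ can be sampled. Up to a factor of two, this includes every continuous shift-invariant kernel with $\kappa(\bx,\bx)=1$, through the features $\cos(\mathbf v^\top\bx+b)$ \citep{rahimi}. Let $\cH_p$ be the reproducing kernel Hilbert space of $\kappa_p$. A function $\E_{v\sim\pi_p}[\alpha(v)z_v(\cdot)]$ has $\cH_p$-norm at most $\|\alpha\|_{L^2(\pi_p)}$. The static benchmark class is
\[
\cF:=\Big\{\textstyle\sum_{p}f_p\ \Big|\ f_p\in\cH_p,\ \sum_p\|f_p\|_{\cH_p}\le1\Big\}.
\]
It contains the unit ball of every $\cH_p$, and its members satisfy $|f(\bx)|\le1$.

In slot $t$ the learner receives $\bx_t$, predicts $\hat y_t\in[-2,2]$, and then observes a loss $\ell_t(\cdot):={\cal C}(\cdot,y_t)$. Its regret on an interval $I$ against functions $\{f_t\}$ is
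\[
\Reg_I(\{f_t\}):=\sum_{t\in I}\big[\ell_t(\hat y_t)-\ell_t(f_t(\bx_t))\big].
\]
We write $\Reg_T$ when $I=[1,T]$. By padding, $T\ge2$ is taken to be a power of two. A \emph{dyadic interval} is a set $[(k-1)n+1,kn]\subseteq[1,T]$ with $k$ an integer and $n$ a power of two.

Given a feature budget $D$ and a failure probability $\zeta\in(0,1)$, set
\begin{equation}\label{eq:par}
\Lambda:=\ln\frac{100PDT^3}{\zeta},\qquad \theta:=13\sqrt\Lambda,\qquad M:=2^{\lceil\log_2\theta^4\rceil}.
\end{equation}
Let $\Omega_n:=\{2\pi k/(8n)\}_{k=0}^{8n-1}$. Every frequency is within $\pi/(8n)$ of this grid, modulo $2\pi$. Bernstein's inequality for polynomials therefore gives, for any numbers $\{s_t\}$ on an interval $J$ of length $n$,
\begin{equation}\label{eq:grid}
\sup_{\omega\in\mathbb R}\Big|\sum_{t\in J}s_te^{-\ii\omega t}\Big|\le2\max_{\omega\in\Omega_n}\Big|\sum_{t\in J}s_te^{-\ii\omega t}\Big|.
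\end{equation}

\section{Online MKL with Refreshed Features}\label{sec:static}

ReRaker has two modules. The first makes predictions whose loss gradients $\bg$ are nearly uncorrelated with the features in use, at every temporal frequency. The second chooses the features so that this property extends to all kernels. Both rely on the peak correlation
\begin{equation}\label{eq:peak}
N_J(v,\bg):=\frac1{\sqrt{|J|}}\max_{\omega\in\Omega_{|J|}}\Big|\sum_{t\in J}g_tz_v(\bx_t)e^{-\ii\omega t}\Big|,
\end{equation}
which is $1$-Lipschitz in $\bg$ with respect to $\|\cdot\|_J$.

\subsection{RF-based prediction}\label{sec:engine}

Suppose that each dyadic interval $J$ receives $D$ \emph{working features} when it starts. For a feature $v$, an interval $K$ and a frequency $\omega$, define
\[
s_\tau:=g_\tau z_v(\bx_\tau),\qquad S_t^K:=\sum_{\tau\in K,\,\tau\le t}s_\tau e^{-\ii\omega\tau},\qquad Q_t^K:=|S_t^K|^2-\sum_{\tau\in K,\,\tau\le t}s_\tau^2 .
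\]
For $t\in K$, the increment of $Q^K$ is linear in $g_t$, since
\begin{equation}\label{eq:inc}
Q_t^K-Q_{t-1}^K=2g_tz_v(\bx_t)\sum_{\tau\in K,\,\tau<t}s_\tau\cos(\omega(t-\tau)).
\end{equation}

The learner keeps two types of \emph{accounts}. Each has initial balance one, and is unchanged outside its own interval.

\smallskip\noindent\emph{Anchor accounts.} Each dyadic $J$ has one account, whose balance is multiplied by $1+g_t\hat y_t/(4\sqrt{|J|})$ in every slot $t\in J$.

\smallskip\noindent\emph{Spectral accounts.} There are two accounts for each working feature $v$ of $J$, each dyadic $K\subseteq J$, and each $\omega\in\Omega_n$, where $n:=|K|$. Cut $K$ into \emph{stages} of length $L:=\max\{1,n/M\}$. During a stage $E$ that starts in slot $t_0+1$, their balances are
\begin{equation}\label{eq:acc}
h_t=h_{t_0}\Big(1+\frac{Q_t^K-Q_{t_0}^K}{80n}\Big),\qquad
h'_t=h'_{t_0}\Big(1+\frac{Q_t^E}{18\theta^2L}\Big).
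\end{equation}

By \eqref{eq:inc}, the sum of all balances changes in slot $t$ by $g_t(a_t\hat y_t-b_t)$. Here $a_t>0$ comes from the anchors, and $b_t$ is a linear combination of the working features at $\bx_t$. Both are known before the prediction is made. With $\ell_t'$ denoting a subgradient, the learner sets
\begin{equation}\label{eq:pred}
\hat y_t:=\max\{-2,\min\{2,b_t/a_t\}\},\qquad
g_t:=\begin{cases}0,&\text{if }\ell_t'(\hat y_t)(a_t\hat y_t-b_t)>0,\\ \ell_t'(\hat y_t),&\text{otherwise.}\end{cases}
\end{equation}
Hence the total balance never increases.

\medskip\noindent\textbf{Remark 1.}
The factors $h_{t_0}$ and $h'_{t_0}$ stay fixed during a stage. The sum over all frequencies is then a time-invariant convolution, which can be computed quickly. Updating so rarely is safe only if the stage sums $S^E$ are small in mean square. The accounts $h'$ enforce this, and so prevent the loss of a logarithmic factor from each scale to the next.

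\subsection{ReRaker for online MKL}

Call a feature $v$ \emph{heavy} on $J$ if $N_J(v,\bg)>\theta+3$. Lemma~\ref{lem:engine} will show that working features are never heavy. To find out which kernels still have heavy features, ReRaker also draws \emph{audit features}, which play no part in the predictions on $J$.

Each length $n\in\{1,2,4,\dots,T\}$ has its own kernel weights $\{w_p\}$. At the end of an interval of that length, let $F_p=1$ if kernel $p$ was audited and its audit feature is heavy, and let $F_p=0$ otherwise. The weights are then updated simultaneously by
\begin{equation}\label{eq:hedge}
w_p\leftarrow(1+F_p)\,w_p+\frac1{PT}\sum_{p'}w_{p'} .
\end{equation}
Algorithm~\ref{alg} lists the complete scheme.

\begin{algorithm}[t]
\caption{ReRaker for online MKL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} distributions $\{\pi_p\}$, horizon $T$, budget $D$, failure probability $\zeta$.
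\State \textbf{Initialization:} all balances and all kernel weights equal one.
\For{$t=1,\dots,T$}
\For{each dyadic $J$ that starts at $t$}
\State Let $\{\bar w_{p,J}\}$ be the normalized kernel weights for length $|J|$.
\State Draw $D$ i.i.d.\ working features from $\bar\pi_J:=\sum_p\bar w_{p,J}\pi_p$.
\State Choose $\min\{D,P\}$ distinct kernels uniformly; draw one audit feature from each.
\EndFor
\State Evaluate at $\bx_t$ the features of all dyadic intervals that contain $t$.
\State Predict $\hat y_t$, observe $\ell_t$, form $g_t$ via \eqref{eq:pred}, and update the accounts.
\For{each dyadic $J$ that ends at $t$}
\State Update the weights for length $|J|$ via \eqref{eq:hedge}, and discard the features of $J$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Computation and memory.}
ReRaker evaluates at most $2D(1+\log_2T)$ features per slot, and draws at most $4D$ per slot on average. A Fourier feature on $\mathbb R^d$ costs $\cO(d)$ operations to evaluate. Each audit takes one fast Fourier transform (FFT). By Lemma~\ref{lem:engine}, all remaining work is $\cO(P+D\Lambda^5)$ arithmetic operations per slot, amortized over the horizon. The stored histories and spectra occupy $\tO(DT)$ numbers. Remark~2 removes the factor $T$ for slowly varying benchmarks.

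\subsection{Static regret analysis of ReRaker}

The analysis uses the following conditions.

\smallskip\noindent\textbf{(as1)} \emph{Each $\ell_t$ is convex on $[-2,2]$, and $|\ell_t'|\le1$.}

\smallskip\noindent\textbf{(as2)} \emph{The inputs $\{\bx_t\}$ are fixed in advance. The loss $\ell_t$ may depend on $\hat y_1,\dots,\hat y_t$.}

\smallskip\noindent\textbf{(as3)} \emph{The losses are also fixed in advance, and each $\ell_t'$ is $\beta$-Lipschitz for some $\beta\ge1$.}

\smallskip
The logistic loss, and the square loss $(\hat y-y_t)^2/8$ with $|y_t|\le2$, are covered with $\beta=1$. The hinge loss satisfies (as1). No distribution is assumed for the data, and the algorithm does not need to know whether (as3) holds.

The first lemma describes the prediction module. It is deterministic.

\begin{lemma}\label{lem:engine}
Under (as1), for any data and any choice of working features, every dyadic $J$ satisfies $\sum_{t\in J}g_t\hat y_t\le5\Lambda\sqrt{|J|}$. Moreover, $N_K(v,\bg)\le\theta$ for every working feature $v$ of $J$ and every dyadic $K\subseteq J$. Given the feature values, all predictions can be computed in $\cO(TD\Lambda^5)$ operations.
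\end{lemma}
\begin{proof}See Appendix~\ref{app:engine}.\end{proof}

The next lemma passes from the sampled features to the kernels themselves.

\begin{lemma}\label{lem:key}
Under (as1) and (as2), fix any deterministic $\bg^*\in\mathbb R^T$. With probability at least $1-\zeta$, for all $p$, all dyadic $I$, and all $\omega\in\mathbb R$,
\begin{equation}\label{eq:key}
\Big\|\sum_{t\in I}g_te^{-\ii\omega t}\kappa_p(\bx_t,\cdot)\Big\|_{\cH_p}^2\le c\Lambda^3|I|\Big(1+\frac{P+\|\bg-\bg^*\|_I^2}{D}\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

The sampling error in \eqref{eq:key} is governed by the distance to a reference $\bg^*$ that the algorithm never sees. When $\bg^*$ collects the loss derivatives at the benchmark, smoothness supplies a negative term proportional to $\|\bg-\bg^*\|_I^2$. This turns the usual error $T/\sqrt D$ into $T/D$.

\begin{theorem}\label{thm:static}
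Under (as1)--(as3), for any $f\in\cF$, with probability at least $1-\zeta$,
\[
\Reg_T(f)\le c\Lambda^{3/2}\sqrt{T(1+P/D)}+c\Lambda^3\,\frac{\beta T}{D}.
\]
In particular, $D=P+\lceil\beta\sqrt T\rceil$ gives regret $\tO(\sqrt T)$. Under (as1) and (as2) alone, the bound holds for all $f\in\cF$ simultaneously, with the last term replaced by $c\Lambda^{3/2}T/\sqrt D$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Under (as3) the best function in hindsight does not depend on the learner's draws, so the theorem applies to it.

\section{Online MKL under Unknown Linear Dynamics}\label{sec:dyn}

Theorem~\ref{thm:static} needs \eqref{eq:key} only at $\omega=0$. The other frequencies allow the same algorithm to follow rapidly changing functions.

\subsection{Benchmarks with hidden linear dynamics}

A sequence $\{f_t\}_{t\in I}$ in a Hilbert space $\cH$ has \emph{order} $r$ and \emph{disturbance} $V$ if it admits a representation
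\begin{equation}\label{eq:lds}
f_t=Cu_t,\qquad u_{t+1}=Au_t+\xi_t,\qquad \sum_t\max_{0\le k<|I|}\|CA^k\xi_t\|_{\cH}\le V.
\end{equation}
The state $u_t$ lies in any real vector space, the maps $A$ and $C$ are linear, and $A$ is annihilated by a monic real polynomial of degree $r$. None of these objects is known to the learner. Three examples are as follows.
\begin{itemize}\itemsep0pt
\item If $A$ and $C$ are the identity on $\cH$, then $r=1$ and $V$ is the usual path length.
\item A sum $f_t=\sum_{k=1}^m\cos(\omega_kt+\varphi_k)f^{(k)}$ has order $2m$ and $V=0$, for arbitrary frequencies. Its path length is typically linear in $T$.
\item Every linear system with an $r$-dimensional state has order $r$, by the Cayley--Hamilton theorem.
\end{itemize}

Let $\cF_I(r,V)$ collect the sequences $f_t=\sum_pf_{p,t}$, $t\in I$, with the following property. Each $\{f_{p,t}\}\subset\cH_p$ has order $r$, disturbance $V_p$, and norms at most $U_p$, where $\sum_pU_p\le1$ and $\sum_pV_p\le V$. Different kernels may follow different dynamics.

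\subsection{Dynamic regret analysis of ReRaker}

A sequence without large Fourier coefficients is nearly orthogonal to every trajectory of low order. Consequently, the dynamics never have to be identified.

\begin{lemma}\label{lem:dyn}
Let $G_t\in\cH$ with $\|G_t\|\le1$, let $\gamma\ge1$ and $\mu_t\ge0$, and write $\mu(J):=\sum_{t\in J}\mu_t$. Suppose that $\|\sum_{t\in J}G_te^{-\ii\omega t}\|^2\le|J|(\gamma+\mu(J))$ for all dyadic $J$ and all $\omega$. If $\{f_t\}_{t\in I}$ has order $r$, disturbance $V$, and norms at most $U$, then
\[
\Big|\sum_{t\in I}\langle G_t,f_t\rangle\Big|\le48\sqrt{r|I|}\,\Big(\sqrt{\gamma U(U+V)}+U\sqrt{\mu(I)}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

Combining the three lemmas gives the main result.

\begin{theorem}\label{thm:dyn}
Under (as1)--(as3), fix any sequence $\{f_t\}_{t=1}^T\subset\cF$. With probability at least $1-\zeta$, for every interval $I$ and every $(r,V)$ such that $\{f_t\}_{t\in I}\in\cF_I(r,V)$,
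\begin{equation}\label{eq:main}
\Reg_I(\{f_t\})\le c\Lambda^{3/2}\sqrt{r|I|(1+V)(1+P/D)}+c\Lambda^3\,\frac{\beta r|I|}{D}.
\end{equation}
In particular, the regret is $\tO(\sqrt{r|I|(1+V)})$ whenever $D\ge P+\beta\sqrt{rT}$. Under (as1) and (as2) alone, the bound holds for all sequences simultaneously, with the last term replaced by $c\Lambda^{3/2}|I|\sqrt{r/D}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\paragraph{Switching kernels and dynamics.}
Suppose that the horizon splits into $m$ unknown segments, each with its own kernels and its own system of order $r$. Let $V$ be the sum of their disturbances. Adding \eqref{eq:main} over the segments gives regret $\tO(\sqrt{rT(m+V)(1+P/D)}+\beta rT/D)$.

\paragraph{Finite feature sets.}
If the dictionary has at most $D$ features altogether, all of them can serve as working features. Lemma~\ref{lem:engine} and \eqref{eq:grid} then verify the hypothesis of Lemma~\ref{lem:dyn} with $\gamma=4\theta^2$ and $\mu=0$. By the argument of Appendix~\ref{app:main}, this gives a \emph{deterministic} learner with regret $\tO(\sqrt{rT(1+V)})$ on arbitrary adaptive data, for all $r$ and $V$ at once. Its amortized cost is $\tO(D)$ per slot, which is that of online gradient descent up to logarithms.

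\medskip\noindent\textbf{Remark 2.}
For static and path-length benchmarks, every grid $\Omega_n$ may be replaced by $\{0\}$. The proofs then apply at $\omega=0$, and for a constant sequence, \eqref{eq:block} follows directly from the Cauchy--Schwarz inequality. All convolutions become running sums, so the memory drops to $\tO(P+dD)$ for Fourier features.

\section{Lower Bounds}\label{sec:low}

A \emph{$D$-feature learner} knows the dictionary, and has unlimited memory and computation. It observes $\bx_t$ only through at most $D$ feature evaluations made during slot $t$, which it may choose adaptively. ReRaker is such a learner with budget $2D(1+\log_2T)$.

\begin{theorem}\label{thm:low}
Fix $P,D,T,r$, $V\ge0$, and $\beta\ge1$. For each item below there is a dictionary of $P$ kernels such that every $D$-feature learner, on some instance, has expected regret at least
\begin{enumerate}\itemsep0pt
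\item[(a)] $c\min\{T,\sqrt{rT(1+V)}\}$ against $\cF_{[1,T]}(r,V)$, under (as1)--(as3);
\item[(b)] $c\min\{T,\sqrt{PT/D}\}$ against $\cF$, under (as1)--(as3);
\item[(c)] $c\min\{\beta T/D,\,T/\sqrt D\}$ against $\cF$, under (as1)--(as3);
\item[(d)] $cT/\sqrt D$ against $\cF$, for the square loss, if $y_t$ may depend on $\hat y_t$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

Together with Theorem~\ref{thm:static} at $\zeta=1/T$, this identifies the minimax static regret of $D$-feature learners as
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T(1+P/D)}+\min\{\beta T/D,\ T/\sqrt D\}\Big\}\Big).
\]
Item (a) shows that the dynamic rate in Theorem~\ref{thm:dyn} is optimal. Item (d) shows that the improvement to $T/D$ is impossible when labels react to predictions.

The last result shows that refreshing is necessary. Call a learner \emph{frozen} if it selects its $D$ features, possibly at random, before the first slot.

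\begin{theorem}\label{thm:frozen}
For all $P,D,T$ there is a dictionary of $P$ kernels with the following property. For every frozen learner there are a fixed data sequence and an $f\in\cF$ such that, for the loss $(\hat y-y_t)^2/8$ and with probability at least $3/4$,
\[
\Reg_T(f)\ge\frac T{24}\min\{1,\sqrt{P/D}\}-1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:frozen}.\end{proof}

We can now answer the question of \citet{shen}. Read the accuracy of $B$ samples as an average excess loss of $B^{-1/2}$, to be reached with high probability within $T=B$ slots. For smooth losses this takes $\tilde\Theta(P+\sqrt B)$ refreshed features in total, whereas frozen features must number $\tilde\Omega(PB)$.

\section{Concluding Remarks}\label{sec:conc}

This paper determined, up to logarithms, how many random features online multi-kernel learning needs. The square-root saving known from batch regression carries over to arbitrary fixed data sequences, provided that features are redrawn. The same learner attains the minimax regret under unknown linear dynamics.

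The results have limits. Inputs must not react to the learner, except with finite feature sets. The lower bounds concern feature evaluations and worst-case dictionaries. For growing $r$, we have not shown that $P+\sqrt{rT}$ features are necessary. Finally, the constants are large, and we make no claim about empirical performance.

\appendix

\section{Proof of Lemma~\ref{lem:engine}}\label{app:engine}

Each pair of lengths $(|J|,|K|)$ contributes at most $16DT$ spectral accounts. There are at most $T^2$ such pairs, and fewer than $2T$ anchors. By \eqref{eq:pred}, the total balance is therefore always at most $18DT^3\le e^\Lambda$.

Each balance is a product of factors $1+X$. An anchor has one factor per slot. A spectral account has one per stage, the last possibly incomplete. If all factors of all accounts satisfy $|X|\le1/2$ at some time, then all balances are positive, and each is at most $e^\Lambda$. Since $\ln(1+X)\ge X-X^2$ on this range, every account then satisfies
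\begin{equation}\label{eq:prod}
\textstyle\sum(X-X^2)\le\Lambda .
\end{equation}

\noindent\textbf{Induction.}
We prove by induction on $t$ that $|S_\tau^K|\le\theta\sqrt{|K|}$ for all $\tau\le t$ and all $(v,K,\omega)$ that have accounts. Suppose that this holds for $t-1$. By \eqref{eq:grid} and $|s_t|\le1$,
\begin{equation}\label{eq:crude}
|S_\tau^K|\le2\theta\sqrt{|K|}+1\le3\theta\sqrt{|K|}\qquad\text{for all }\tau\le t\text{ and all }\omega\in\mathbb R .
\end{equation}
This also applies to stages, which are themselves dyadic subintervals of $K$.

Fix $(v,K,\omega)$, and let $\sigma:=\max_{\tau\le t}|S_\tau^K|$. For a complete or incomplete stage $E$, let $\Delta$ be the corresponding value of $S^E$. The factor of $h$ in \eqref{eq:acc} satisfies
\begin{equation}\label{eq:X}
|X|\le\frac{2\sigma|\Delta|+L}{80n}.
\end{equation}
If $n\ge M$, then \eqref{eq:crude} and $M\ge\theta^4$ give $|X|\le(18\theta^2/\sqrt M+1)/80<1/2$. If $n<M$, then $L=1$, and \eqref{eq:inc} gives $|X|\le1/40$. The factor of $h'$ has $X=X_+-X_-$, where
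\[
X_+:=\frac{|\Delta|^2}{18\theta^2L}\in\Big[0,\frac12\Big],\qquad X_-:=\frac{\sum s_\tau^2}{18\theta^2L}\in\Big[0,\frac12\Big],
\]
and the sum is over the elapsed part of $E$. Anchor factors always have $|X|\le1/2$. Thus \eqref{eq:prod} holds for all accounts at all times up to $t$.

Consider a time at which $\sigma$ is attained. For $h'$ we have $X-X^2\ge X_+/2-2X_-$. When $n\ge M$, \eqref{eq:prod} therefore gives
\[
\sum_E|\Delta|^2\le4n+36\theta^2L\Lambda\le4n+\frac{36\Lambda}{\theta^2}\,n\le5n .
\]
When $n<M$, the same bound is immediate from $|\Delta|\le1$. For $h$, the terms $X$ sum to $Q^K/(80n)\ge(\sigma^2-n)/(80n)$. By \eqref{eq:X},
\[
\sum_EX^2\le\frac{8\sigma^2\cdot5n+2n^2}{(80n)^2}.
\]
Now \eqref{eq:prod} yields $\sigma^2-n\le80n\Lambda+\sigma^2/2+n/40$. Hence $\sigma^2\le169\Lambda n=\theta^2n$, which completes the induction.

For the anchor of $J$, we have $\sum X^2\le1/4$. Thus \eqref{eq:prod} gives $\sum_{t\in J}g_t\hat y_t\le(4\Lambda+1)\sqrt{|J|}$.

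\medskip\noindent\textbf{Running time.}
Fix $(v,K)$ and a stage $E$. By \eqref{eq:inc}, their contribution to $-b_t$ is
\[
z_v(\bx_t)\Big[\sum_{\tau\in K,\,\tau<t}k(t-\tau)s_\tau+\sum_{\tau\in E,\,\tau<t}k'(t-\tau)s_\tau\Big],
\]
where
\[
k(j):=\sum_{\omega\in\Omega_n}\frac{h_{t_0}(\omega)\cos(\omega j)}{40n},\qquad
k'(j):=\sum_{\omega\in\Omega_n}\frac{h'_{t_0}(\omega)\cos(\omega j)}{9\theta^2L}.
\]
Individual spectral balances are thus needed only between stages. At the start of a stage, a constant number of FFTs of length $\cO(n)$ produce the balances, the sequences $k$ and $k'$, and the contribution of all slots $\tau\le t_0$ to every $t\in E$.

What remains is an online convolution of length $L$ with a known sequence. It is computed by the classical recursion \citep{fischer}: process the first half, add its effect on the second half by FFT, and process the second half. This takes $\cO(L\Lambda^2)$ operations.

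There are at most $M=\cO(\Lambda^2)$ stages, so $(v,K)$ costs $\cO(n\Lambda^3)$ operations. Summing over the $D$ features, the intervals of each length, and at most $\Lambda^2$ pairs of lengths gives $\cO(TD\Lambda^5)$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

For the realized $\bg$, define
\[
q_{p,J}:=\pi_p\{v:\ v\text{ is heavy on }J\},\qquad \bar q_J:=\sum_p\bar w_{p,J}\,q_{p,J},\qquad \delta_J:=\|\bg-\bg^*\|_J .
\]
We use three intermediate lemmas. The first bounds a second moment, which a few samples cannot estimate reliably, by a sum of probabilities, which they can.

\begin{lemma}\label{lem:count}
For every $p$, $\omega$ and dyadic $I$, the left side of \eqref{eq:key} is at most
\[
4(\theta+3)^2\,|I|\,\Big(1+\sum_{\text{dyadic }J\subseteq I}q_{p,J}\Big).
\]
\end{lemma}
\begin{proof}
Fix $v$, and let $m(v)$ be the number of dyadic $J\subseteq I$ on which $v$ is heavy. Starting from $I$, halve every current interval on which $v$ is heavy. No feature is heavy on a single slot. The process therefore ends with a partition of $I$ into at most $1+m(v)$ intervals on which $v$ is not heavy. By \eqref{eq:grid} and the Cauchy--Schwarz inequality,
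\[
\Big|\sum_{t\in I}g_tz_v(\bx_t)e^{-\ii\omega t}\Big|\le2(\theta+3)\sqrt{|I|(1+m(v))}.
\]
Square this and average over $v\sim\pi_p$. By \eqref{eq:kernel}, the left side becomes that of \eqref{eq:key}.
\end{proof}

In the next two lemmas, $\sum_J$ runs over the dyadic $J\subseteq I$ of one length $n$. There are at most $2T^2$ pairs $(I,n)$ with $I$ dyadic.

\begin{lemma}\label{lem:margin}
With probability at least $1-(4T+2T^2)e^{-\Lambda}$, all pairs $(I,n)$ satisfy
\[
D\sum_J\bar q_J\le17\Lambda\delta_I^2+2\Lambda .
\]
\end{lemma}
\begin{proof}
\emph{Intervals with $\delta_J\ge1$.}
Condition on the history before $J$, so that its working features $v_1,\dots,v_D$ are i.i.d.\ from a fixed law $\bar\pi_J$. For an integer $k\ge1$, let ${\cal E}_k$ be the event that some $\mathbf u\in\mathbb R^J$ satisfies
\[
\|\mathbf u-\bg^*\|_J^2\le k,\qquad \max_iN_J(v_i,\mathbf u)\le\theta,\qquad \bar\pi_J\{v:N_J(v,\mathbf u)>\theta+3\}\ge\frac{8k\Lambda}D .
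\]
Draw $D$ further independent features from $\bar\pi_J$. On ${\cal E}_k$, Chernoff's bound shows that with probability at least $1/2$, at least $4k\Lambda$ of them have $N_J(v,\mathbf u)>\theta+3$.

Consider the vectors $n^{-1/2}(z_v(\bx_t)e^{-\ii\omega t})_{t\in J}$, where $\omega\in\Omega_n$ and $v$ ranges over all $2D$ features. Let ${\cal Z}$ consist of their real and imaginary parts, with both signs. Then $|{\cal Z}|\le64nD$, and every member has norm at most one.

Start from $\mathbf u'=\bg^*$. While some $\mathbf a\in{\cal Z}$ has $\langle\mathbf u-\mathbf u',\mathbf a\rangle>1$, add $\mathbf a$ to $\mathbf u'$. Each step reduces $\|\mathbf u-\mathbf u'\|_J^2$ by more than one, so there are at most $k$ steps. At the end, $|N_J(v,\mathbf u)-N_J(v,\mathbf u')|\le\sqrt2$ for all $2D$ features. The vector $\mathbf u'$ lies in a set of at most $(64nD+1)^k\le e^{k\Lambda}$ candidates, which depends only on the unordered double sample.

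Since $2\sqrt2<3$, at least $4k\Lambda$ features have $N_J(v,\mathbf u')>\theta+\sqrt2$, and all such features lie in the second sample. Now swap the $i$th members of the two samples with probability $1/2$, independently over $i$. This preserves their joint law. For a fixed candidate, the preceding event then has probability at most $2^{-4k\Lambda}$. Therefore
\[
\Pr({\cal E}_k)\le2e^{k\Lambda}2^{-4k\Lambda}\le e^{-k\Lambda}.
\]
The sum over all $k$ and $J$ is at most $4Te^{-\Lambda}$. Outside these events, apply Lemma~\ref{lem:engine} and take $\mathbf u=\bg$ and $k=\lceil\delta_J^2\rceil$. This gives
\begin{equation}\label{eq:far}
D\bar q_J\le16\Lambda\delta_J^2\qquad\text{whenever }\delta_J\ge1 .
\end{equation}

\emph{Intervals with $\delta_J<1$.}
Let $R_J:=\{v:N_J(v,\bg^*)>\theta+2\}$, which is a deterministic set. Put $\nu_J:=D\bar\pi_J(R_J)$, and let $Y_J$ indicate that some working feature of $J$ lies in $R_J$. Lemma~\ref{lem:engine} and the Lipschitz property of \eqref{eq:peak} give two facts.
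\begin{itemize}\itemsep0pt
\item If $Y_J=1$, then $\delta_J>2$. Hence $Y_J\le\delta_J^2/4$.
\item If $\delta_J<1$, then $Y_J=0$ and every heavy feature lies in $R_J$. Hence $D\bar q_J\le\nu_J(1-Y_J)$.
\end{itemize}
Given the history before $J$, we have $\Pr(Y_J=0)\le y^2$, where $y:=e^{-\nu_J/2}$. Thus, conditionally,
\[
\E\big[e^{\nu_J(1-Y_J)/2}\,2^{-Y_J}\big]\le y+\frac{1-y^2}2\le1 .
\]
The product of these variables over consecutive $J$ has mean at most one. By Markov's inequality, except with probability $e^{-\Lambda}$ for each pair $(I,n)$,
\[
\sum_J\nu_J(1-Y_J)\le2\ln2\sum_JY_J+2\Lambda\le\delta_I^2+2\Lambda .
\]
Adding \eqref{eq:far} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:audit}
Let $\rho:=\min\{1,D/P\}$. With probability at least $1-2T^2(P+1)e^{-\Lambda}$, all $p$ and all pairs $(I,n)$ satisfy
\[
\sum_Jq_{p,J}\le6\sum_J\bar q_J+8\Lambda/\rho .
\]
\end{lemma}
\begin{proof}
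Let $F_{p,J}$ be the audit outcomes, and let $\bar F_J:=\sum_p\bar w_{p,J}F_{p,J}$. Update \eqref{eq:hedge} multiplies the total weight by $1+\bar F_J+1/T\le3$. Consequently, every normalized weight is at least $1/(3PT)$. Comparing $w_p$ with the total weight at the end of $I$ gives $2^{\sum_JF_{p,J}}\le3PT\exp(1+\sum_J\bar F_J)$. Therefore
\begin{equation}\label{eq:mw}
\sum_JF_{p,J}\le\frac32\Big(\sum_J\bar F_J+\Lambda\Big).
\end{equation}

The audit draws of $J$ affect no prediction or loss until $J$ has ended. We may thus regard them as made at the end of $J$. Given the history up to that point, $F_{p,J}$ and $\bar F_J$ have means $\rho q_{p,J}$ and $\rho\bar q_J$.

A variable $X\in[0,1]$ with mean $m$ satisfies $\E e^{m/2-X}\le1$ and $\E e^{X-2m}\le1$. Multiplying over $J$ and applying Markov's inequality gives
\[
\rho\sum_Jq_{p,J}\le2\sum_JF_{p,J}+2\Lambda,\qquad \sum_J\bar F_J\le2\rho\sum_J\bar q_J+\Lambda .
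\]
Each of these fails with probability at most $e^{-\Lambda}$. A union bound and \eqref{eq:mw} finish the proof.
\end{proof}

The failure probabilities sum to at most $10PT^2e^{-\Lambda}\le\zeta$. Since $1/\rho\le1+P/D$, Lemmas~\ref{lem:margin} and~\ref{lem:audit} give, for each length $n$,
\[
\sum_Jq_{p,J}\le102\Lambda\Big(1+\frac{P+\delta_I^2}D\Big).
\]
There are at most $1+\log_2T\le\Lambda$ lengths. Substituting their sum into Lemma~\ref{lem:count} proves \eqref{eq:key}. \qed

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}

\noindent\textbf{Exact recurrences.}
First let $\{f_t\}_{t\in I}$ obey a monic linear recurrence of order $r$, with $\|f_t\|\le U$. We claim that
\begin{equation}\label{eq:exact}
\Big|\sum_{t\in I}\langle G_t,f_t\rangle\Big|\le16U\sqrt{r|I|\Gamma},\qquad \Gamma:=\gamma+\mu(I).
\end{equation}
Call a dyadic $J$ of length $n$ \emph{interior} if its extension $J^+$ by $n$ slots on each side lies in $I$. Fix such a $J$. The solutions of the recurrence in $\mathbb R^n$ form a subspace of dimension at most $r$. Let $\Pi$ be the orthogonal projector onto it. Following \citet{ostrovskii}, define
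\[
\phi_k:=\frac1n\sum_{j-l=k}\Pi_{jl},\qquad |k|<n .
\]
By Cauchy--Schwarz, $\sum_k\phi_k^2\le\|\Pi\|_F^2/n\le r/n$. The matrix $\Pi$ fixes every window of $n$ consecutive terms of $\{f_t\}$, as one sees by taking inner products with a fixed element of $\cH$. Hence, for $t\in J$,
\[
\sum_k\phi_kf_{t-k}=\frac1n\sum_{j=1}^n\sum_{l=1}^n\Pi_{jl}f_{t-j+l}=f_t .
\]
Let $\tilde G_\tau:=\sum_{t\in J}\phi_{t-\tau}G_t$, which vanishes outside $J^+$. Parseval's identity and the hypothesis give $\sum_\tau\|\tilde G_\tau\|^2\le(r/n)\,n\Gamma$. It follows that
\begin{equation}\label{eq:block}
\Big|\sum_{t\in J}\langle G_t,f_t\rangle\Big|=\Big|\sum_{\tau\in J^+}\langle\tilde G_\tau,f_\tau\rangle\Big|\le U\sqrt{3rn\Gamma}.
\end{equation}

The maximal interior intervals partition $I$, apart from its endpoints. The parent of such an interval is not interior. If the interval has length $n$, the number of slots of $I$ on one of its two sides therefore lies in $[n,3n)$. So there are at most four of each length, and $n\le|I|/3$. Summing \eqref{eq:block} gives at most $4(1-2^{-1/2})^{-1}U\sqrt{r|I|\Gamma}\le14U\sqrt{r|I|\Gamma}$. The endpoints add at most $2U$, which proves \eqref{eq:exact}.

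\medskip\noindent\textbf{Disturbances.}
Assume $U>0$, and let $d_\tau:=\max_{0\le k<|I|}\|CA^k\xi_\tau\|$. Split $I$ greedily into segments $I_1,\dots,I_m$ such that the $d_\tau$ of the transitions inside each segment sum to at most $U$. For every segment but the last, including its outgoing transition makes this sum exceed $U$. Hence $m\le1+V/U$.

On a segment that starts at $a$, \eqref{eq:lds} gives
\[
f_t=CA^{t-a}u_a+\sum_{\tau=a}^{t-1}CA^{t-1-\tau}\xi_\tau .
\]
Each term obeys an exact recurrence of order $r$, from its first slot to the end of the segment. The term indexed by $\tau$ has norm at most $d_\tau$, so the first term has norm at most $2U$. By \eqref{eq:exact}, segment $I_j$ contributes at most $48U\sqrt{r|I_j|(\gamma+\mu(I_j))}$. By Cauchy--Schwarz, the total is at most $48U\sqrt{r|I|(m\gamma+\mu(I))}$. The lemma follows from $U^2m\le U(U+V)$. \qed

\section{Proofs of Theorems~\ref{thm:static} and~\ref{thm:dyn}}\label{app:main}

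Theorem~\ref{thm:static} is the case $r=1$, $V=0$, $I=[1,T]$ of Theorem~\ref{thm:dyn}. Write $y_t^*:=f_t(\bx_t)\in[-1,1]$ and $\hat g_t:=\ell_t'(\hat y_t)$.

\medskip\noindent\textbf{Linearization.}
If $g_t\ne\hat g_t$, then \eqref{eq:pred} implies that $g_t=0$, that $|\hat y_t|=2$, and that $\hat g_t\hat y_t<0$. In this case
\begin{equation}\label{eq:clip}
\hat g_t(\hat y_t-y_t^*)\le-|\hat g_t|\le-\hat g_t^2 .
\end{equation}
Convexity therefore gives, in every slot,
\begin{equation}\label{eq:lin}
\ell_t(\hat y_t)-\ell_t(y_t^*)\le g_t(\hat y_t-y_t^*).
\end{equation}
Under (as3), let $g_t^*:=\ell_t'(y_t^*)$, which is deterministic. Integrating the monotone $\beta$-Lipschitz function $\ell_t'$ gives the standard bound
\[
\ell_t(\hat y_t)-\ell_t(y_t^*)\le\hat g_t(\hat y_t-y_t^*)-\frac{(\hat g_t-g_t^*)^2}{2\beta}.
\]
Also, $\hat g_t^2+(\hat g_t-g_t^*)^2/(2\beta)\ge(g_t^*)^2/(1+2\beta)$. Together with \eqref{eq:clip}, this shows that in every slot
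\begin{equation}\label{eq:smooth}
\ell_t(\hat y_t)-\ell_t(y_t^*)\le g_t(\hat y_t-y_t^*)-\frac{(g_t-g_t^*)^2}{1+2\beta}.
\end{equation}

\noindent\textbf{The linear term.}
Any interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. Lemma~\ref{lem:engine} thus gives $\sum_{t\in I}g_t\hat y_t\le35\Lambda\sqrt{|I|}$.

On the event of Lemma~\ref{lem:key}, apply Lemma~\ref{lem:dyn} in each $\cH_p$, with
\[
G_t=g_t\kappa_p(\bx_t,\cdot),\qquad \gamma=c\Lambda^3(1+P/D),\qquad \mu_t=c\Lambda^3(g_t-g_t^*)^2/D .
\]
Here $\langle G_t,f_{p,t}\rangle=g_tf_{p,t}(\bx_t)$. We have $\sum_pU_p\le1$, and Cauchy--Schwarz gives $\sum_p\sqrt{U_p(U_p+V_p)}\le\sqrt{1+V}$. Hence
\begin{equation}\label{eq:final}
\sum_{t\in I}g_t(\hat y_t-y_t^*)\le c\Lambda^{3/2}\sqrt{r|I|}\,\Big(\sqrt{(1+V)(1+P/D)}+\frac{\|\bg-\bg^*\|_I}{\sqrt D}\Big).
\end{equation}

\noindent\textbf{Conclusion.}
Under (as3), combine \eqref{eq:smooth} with \eqref{eq:final}. Then use $a\delta-\delta^2/(1+2\beta)\le\beta a^2$, with $\delta=\|\bg-\bg^*\|_I$ and $a=c\Lambda^{3/2}\sqrt{r|I|/D}$. This proves \eqref{eq:main}.

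Without (as3), take $\bg^*=\mathbf 0$, so that the event of Lemma~\ref{lem:key} does not depend on the benchmark. The claim follows from \eqref{eq:lin}, \eqref{eq:final}, and $\|\bg\|_I\le\sqrt{|I|}$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We use random instances, from which a fixed instance follows by averaging. Dictionaries with one kernel are padded with copies of it. Parts (a) and (b) are standard testing arguments, and (b) follows the lower bound for limited advice of \citet{seldin}.

\medskip\noindent\textbf{(a)}
Use the single feature $z\equiv1$ and the loss $-\hat yy_t$. Let $m:=1+\lfloor V/2\rfloor$, $n:=\lceil T/(mr)\rceil$, and $\epsilon:=1/(8\sqrt n)$. Cut the horizon into at most $m$ segments of length $rn$, the last possibly shorter. Split each segment into residue classes modulo $r$. Give each class an independent uniform sign $\sigma$, and independent labels $y_t\in\{\pm1\}$ of mean $\epsilon\sigma$.

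The benchmark predicts $\sigma$. It has the form \eqref{eq:lds}, with $A$ the cyclic shift on $\mathbb R^r$ and $C$ the first coordinate. Its disturbance is at most $2(m-1)\le V$, and its expected loss is $-\epsilon$ per slot.

In any slot, the laws of the past under the two values of the current sign have Kullback--Leibler divergence at most $3n\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $|\hat y_t|\le2$, we get $\E[\hat y_ty_t]\le\epsilon/2$. The expected regret is thus at least $\epsilon T/2$. The claim follows from $m\ge(1+V)/3$.

\medskip\noindent\textbf{(b)}
If $P<8D$, apply (a) with $r=1$ and $V=0$. Otherwise, let $\bx_t$ be i.i.d.\ uniform on $\{\pm1\}^P$, and give kernel $p$ the single feature $x(p)$. Use the loss $-\hat yy_t$, and set $\epsilon:=\frac18\min\{1,\sqrt{P/(DT)}\}$. In instance $p$, the label $y_t\in\{\pm1\}$ has conditional mean $\epsilon x_t(p)$. In instance $0$ it is a fair coin.

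Let $T_p$ count the slots in which feature $p$ is evaluated. In instance $p$, the benchmark $x(p)$ has expected loss $-\epsilon T$, while the learner has expected loss at least $-2\epsilon\E_p[T_p]$. By the chain rule, the divergence of the learner's transcript under instance $0$ from that under instance $p$ is at most $\epsilon^2\E_0[T_p]$. Since $\sum_pT_p\le DT$, the inequalities of Pinsker and Jensen give
\[
\frac1P\sum_p\E_p[T_p]\le T\Big(\frac DP+\epsilon\sqrt{\frac{DT}{2P}}\Big)\le\frac T4 .
\]
Some instance therefore has expected regret at least $\epsilon T/2$.

\medskip\noindent\textbf{(c)}
Let $\bx_t$ be i.i.d.\ uniform on $\{\pm1\}^{2D}$, and let $\pi$ be uniform on the coordinate features. The coordinate average $f$ lies in $\cF$. In each slot, at least $D$ coordinates remain unobserved. Their sum is conditionally symmetric. By the Paley--Zygmund inequality, its magnitude is at least $\sqrt D/2$ with probability at least $3/16$. Hence
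\begin{equation}\label{eq:miss}
\Pr\Big(|\hat y_t-f(\bx_t)|\ge\frac1{4\sqrt D}\Big)\ge\frac3{32}.
\end{equation}
Put $y_t=f(\bx_t)$ and $e=\hat y-y_t$. Use the Huber loss, which equals $\beta e^2/2$ for $|e|\le1/\beta$ and $|e|-1/(2\beta)$ otherwise. It satisfies (as1) and (as3), vanishes at the benchmark, and is at least $\frac12\min\{\beta e^2,|e|\}$. The claim follows from \eqref{eq:miss}.

\medskip\noindent\textbf{(d)}
Use the inputs and benchmark of (c), with the loss $(\hat y-y_t)^2/8$. Choose $y_t\in\{f(\bx_t)\pm1\}$ as far from $\hat y_t$ as possible. The regret in slot $t$ is
\[
\frac{(1+|\hat y_t-f(\bx_t)|)^2-1}8\ge\frac{|\hat y_t-f(\bx_t)|}4,
\]
and \eqref{eq:miss} applies again. \qed

\section{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

Let $n:=\lceil8D/P\rceil$, and let $\bx_t$ be i.i.d.\ uniform on $\{\pm1\}^{Pn}$. Each $\pi_p$ is uniform on its own $n$ coordinate features. Choose a coordinate $v^*$ uniformly, and set $y_t=x_t(v^*)$. The function $f(\bx)=x(v^*)/\sqrt n$ lies in $\cF$, and it satisfies $(f(\bx_t)-y_t)^2\le1-1/\sqrt n$.

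With probability at least $7/8$, the learner has not selected $v^*$. Conditioned on this event, each $y_t$ is a fair coin independent of $\hat y_t$ and of the learner's past observations. Thus $\exp\big(\sum_t(\hat y_ty_t-\hat y_t^2/2)\big)$ has conditional mean at most one. With conditional probability at least $7/8$, Markov's inequality then gives
\[
\sum_t(\hat y_t-y_t)^2\ge T-2\ln8 .
\]
With probability at least $3/4$, the regret is therefore at least $(T/\sqrt n-2\ln8)/8$. Since $n\le9\max\{1,D/P\}$, this implies the stated bound. Averaging over $v^*$ and the inputs yields a fixed instance. \qed

\end{document}
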